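# The Shape of the Nickell Bias in Panel Local Projection: When Are Crises Worse Than You Think?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Sheng and Shi (2026) find that the fixed-effects (FE) local projection understates crisis losses in an AR(1) prototype and in four applications. We ask when this must happen. With long lags, FE converges to the true impulse response minus its average over a random delay. The delay is the ladder height of a random walk, and its law depends only on the number of periods in the regression. The formula is exact for every process with stationary increments, so the true response can be recovered from the FE curve alone. For correctly specified regressions with finitely many controls, one quadratic inequality gives the exact set of FE limits over all predetermined controls, at every panel length and horizon. This yields a necessary and sufficient condition for understatement, with explicit thresholds in long panels. FE can also turn a permanent loss into a full recovery along a universal cubic curve, which the split-panel jackknife does not undo.

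## 1 Introduction

Whether an economy regains the output lost in a financial crisis is usually judged from the shape of an estimated impulse response function (IRF). The standard tool is the panel local projection (LP),

$$y^{(h)}_{i,t}=\mu_i^{(h)}+\beta_h x_{i,t}+\gamma_h'z_{i,t}+\text{error},\qquad i=1,\dots,N,\quad t=1,\dots,n. \tag{1}$$

Here $x_{i,t}$ measures the crisis and $z_{i,t}$ collects lagged controls. The outcome $y^{(h)}_{i,t}$ is either $y_{i,t+h}$ or $y_{i,t+h}-y_{i,t-1}$, and $n$ is the number of periods left after forming leads and lags.

Mei, Sheng and Shi (2026; MSS, henceforth) show that FE estimation of such regressions carries a Nickell bias. Their economic message, that crises are worse than reported, concerns the direction of this bias. They derive the direction in a prototype with one AR(1) regressor, no controls and no feedback. Applied regressions have many controls of unknown persistence, and each of them changes the bias. Is understatement a property of the prototype, or of the FE estimator itself?

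We give three answers. Let $\theta_h$ denote the true IRF.

First, with long lags it is a property of the estimator. The FE limit is

$$\theta_h-\mathbb E\,\theta_{h-D},$$

where $D$ is a random delay in $\{1,\dots,n-1\}$ whose law depends only on $n$. Persistence, feedback and the number of variables play no role.

Second, for finitely many controls we find the exact range of the bias. When $n$ is large and $h/n$ is small, understatement is guaranteed if the crisis shock accounts for more than 19.1% of the squared cumulative response of output to all shocks. Below that share, some control reverses the sign of the bias. For permanent effects, controlling for the lagged level of a driftless unit-root outcome lowers the threshold to 0.31%.

Third, in this levels specification FE reports the fraction $(1-\lambda)^2(1-\lambda/2)$ of a permanent loss at horizon $h\approx\lambda n$, $\lambda\le1$, whatever the short-run dynamics. The estimated economy therefore recovers in full even though the true one never does.

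**Literature Review and Contributions.** Exact fixed-$n$ bias formulas are known for first-order autoregressions (Nickell, 1981; Harris and Tzavalis, 1999; Phillips and Sul, 2007). Expansions are available for stationary vector autoregressions (VARs) (Hahn and Kuersteiner, 2002) and for autoregressions whose order grows slowly with the sample (Lee, Okui and Shintani, 2018).

For the LP of Jordà (2005), Teulings and Zubanov (2014) point out an FE bias that grows with the horizon. The closest work, besides MSS, is Herbst and Johannsen (2024), who approximate the bias in stationary models by a weighted sum of responses at other horizons. Our benchmark (5) is a formula of their type. Liao, Mei and Shi (2024) develop inference with persistent regressors. To our knowledge, this literature contains neither a model-free exact formula nor a sharp bound that is uniform over the dimension and persistence of the controls.

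We borrow several tools. The link between mean correction and the Fejér kernel is classical (Anderson, 1971), as is the Wiener–Hopf factorization of a random walk (Feller, 1971). The long-lag benchmark follows Plagborg-Møller and Wolf (2021), and the geometry behind Theorem 2 is related to the extreme bounds of Leamer (1982).

**Organization.** Section 2 develops the theory. Section 3 applies it to permanent losses and to the split-panel jackknife (SPJ). Section 4 concludes, and the Appendix contains the proofs.

## 2 Models and Theory

Units are i.i.d., and we drop the index $i$. The *FE limit* is the probability limit of the FE estimator of $\beta_h$ as $N\to\infty$ with $n\ge2$ fixed. Redundant controls are discarded. If time effects are included, all statements apply to deviations from the population mean at each date.

We write $\langle a,b\rangle=\mathbb E[ab]$, and all projections refer to this inner product. A process $w_t$ has *stationary increments* if $\mathbb E[\Delta w_t\Delta w_s']$ is finite and depends only on $t-s$. This allows stationary, unit-root and cointegrated data with arbitrary fixed effects.

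### 2.1 Fixed Effects as a Random Delay

Draw two dates independently and uniformly from $\{1,\dots,n\}$, and let $X$ be their difference:

$$f_k=\mathbb P(X=k)=(n-|k|)_+/n^2 .$$

Start a random walk at zero with steps distributed as $X$. Let $D$ be the first strictly positive value that it visits, known as its *ladder height*. Put $\ell_k=\mathbb P(D=k)$, which vanishes for $k\ge n$. For any process $w_t$ define

$$w_t^\circ=w_t-\sum_{k\ge1}\ell_kw_{t-k},$$

and let $\tilde w_t$ be the deviation of $w_t$ from its average over $t=1,\dots,n$.

**Proposition 1.** *(a) There is a constant $\sigma_n^2>0$ such that, for every $w_t$ with stationary increments,*

$$\mathbb E\Big[\frac1n\sum_{t=1}^n\tilde w_t\tilde w_t'\Big]=\sigma_n^2\,\mathbb E[w_t^\circ w_t^{\circ\prime}].$$

*(b) For $0\le h\le n-1$,*

$$\binom{n-h+1}{3}\Big/\binom{n+1}{3}\ \le\ \mathbb P(D>h)\ \le\ \binom{n-h}{2}\Big/\binom n2 .$$

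By part (a), the FE limit is the coefficient on $x_t^\circ$ in the population projection of $(y_t^{(h)})^\circ$ on $(x_t^\circ,z_t^\circ)$. The within transformation uses both past and future observations, but it has the same second moments, up to scale, as a filter that uses only the past.

**Remark 1.** For $n=2$ we have $D=1$, and the filter is the first difference. For $n=3$ we have $(\ell_1,\ell_2)=(\sqrt3-1,\,2-\sqrt3)$. In general $\ell$ is computed from the scalar polynomial factorization (A1).

### 2.2 The Bias with Long Lags

**Assumption 1.** The vector $w_t$ contains $x_t$ and $y_t$ and has stationary increments. The residual $u_t$ from projecting $\Delta x_t$ on $\{\Delta w_s:s<t\}$ is nonzero, and $x_t$ is scaled so that $\mathbb Eu_t^2=1$.

Define $\theta_h=\mathbb E[u_t(y_{t+h}-y_{t-1})]$, which is zero for $h<0$. In a stationary structural VAR with $x$ first in the causal order, this is the usual IRF. Assumption 1 itself imposes no model.

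**Theorem 1.** *Let Assumption 1 hold and take $z_t=(w_{t-1}',\dots,w_{t-p}')'$. For every $n\ge2$ and $h\ge0$, the FE limit converges as $p\to\infty$ to*

$$\beta_h^\infty:=\theta_h-\sum_{k\ge1}\ell_k\theta_{h-k}=\theta_h-\mathbb E\,\theta_{h-D}. \tag{2}$$

Losses are negative responses, so FE understates a loss when its limit lies above $\theta_h$.

**Corollary 1.**

*(a) If $\theta_j\le0$ for all $j<h$, then $\beta_h^\infty\ge\theta_h$.*

*(b) The recursion $\theta_h=\beta_h^\infty+\sum_{k=1}^h\ell_k\theta_{h-k}$ recovers the true IRF from the FE curve. If $\beta_j^\infty\le0$ for all $j\le h$, then $\theta_j\le\beta_j^\infty$ for all $j\le h$. Here $n$ may vary with the horizon.*

*(c) If $n$ is fixed and $\theta_h\to\theta_\infty$, then $\beta_h^\infty\to0$ and $\sum_{h\ge0}\beta_h^\infty=\theta_\infty\mathbb ED$.*

**Remark 2.** An immediate and permanent loss $\theta$ is reported as $\theta\,\mathbb P(D>h)$. With $n=25$ and $h=10$, Proposition 1(b) places this between 21% and 35% of the truth. A transitory loss is reported as a curve that sums to zero, so FE adds a boom that never occurred.

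### 2.3 The Bias with Arbitrary Controls

Theorem 1 is an idealization, since applications use far fewer lags than periods. We now allow any finite set of controls, at the price of assuming correct specification.

Let $\varepsilon_t=(u_t,v_t')'$ be white noise with identity covariance, where $u_t$ is the crisis shock. Call $z_t$ *predetermined* if $(\varepsilon_t,\Delta z_t)$ has stationary second moments and $\mathbb E[\varepsilon_s\Delta z_t']=0$ for all $s\ge t$.

**Assumption 2.** The controls $z_t$ are predetermined and, with $\psi_j=(\theta_j,\eta_j')'$ and unit-specific intercepts,

$$x_t=\mu^x+\pi'z_t+u_t,\qquad y_t^{(h)}=\mu^y+\gamma'z_t+\sum_{j=0}^h\psi_j'\varepsilon_{t+h-j}. \tag{3}$$

Assumption 2 holds in any VAR with stationary increments and $x$ first in the causal order, provided that $z_t$ contains all of its lags. This is the lag-augmented LP of Montiel Olea and Plagborg-Møller (2021).

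By the Frisch–Waugh theorem, the FE limit does not depend on $\pi$ or $\gamma$. Given $h$ and $(\psi_j)$, we may therefore denote it by $\beta(z)$ for any predetermined $z$.

The error in regression (1) is $\sum_{k=0}^hr_k'\varepsilon_{t+k}$, where $r_0=(0,\eta_h')'$ and $r_k=\psi_{h-k}$ for $k\ge1$. Define

$$\mathbf a_k=\sum_{j\ge1}\ell_{j+k}\,\varepsilon_{t-j},\qquad a=\sum_{j\ge1}\ell_ju_{t-j},\qquad \nu=\sum_{k=0}^hr_k'\mathbf a_k .$$

Fix a predetermined baseline $z^0$, possibly empty, and let $a_*$ and $\nu_*$ be the residuals from projecting $a$ and $\nu$ on $(z_t^0)^\circ$. We continue to define $\beta_h^\infty$ by (2), with $\theta_j=0$ for $j<0$.

**Theorem 2.** *Fix $n\ge2$ and $h\ge0$. As $z$ ranges over all predetermined vectors that contain $z^0$, $\beta(z)$ takes exactly the values $\beta$ satisfying*

$$(\beta-\beta_h^\infty)\big(\beta-\beta(z^0)\big)\ \le\ \Gamma:=\frac{\|a_*\|^2\|\nu_*\|^2-\langle a_*,\nu_*\rangle^2}{4(1+\|a_*\|^2)} . \tag{4}$$

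*Each value is attained by adding at most one control, which may contain independent noise. In particular, the bias has the same strict sign for all these $z$ if and only if*

$$(\theta_h-\beta_h^\infty)\big(\theta_h-\beta(z^0)\big)>\Gamma .$$

With the empty baseline, $a_*=a$, $\nu_*=\nu$, and

$$\beta(\emptyset)=\theta_h-\sum_{k=1}^{n-1}\frac{n-k}{n(n-1)}\,\theta_{h-k}. \tag{5}$$

The interval (4) then depends only on $n$ and $\psi_0,\dots,\psi_h$. It bounds the Nickell bias in every model satisfying Assumption 2, regardless of dimension, lag order or roots.

The next result shows that only the other shocks $v_t$ can overturn understatement.

**Proposition 2.** *Let Assumption 2 hold. Suppose that $\eta_0=\dots=\eta_h=0$, or that $\Delta z$ is uncorrelated with $v$ at all leads and lags. Then*

$$\beta(z)=\theta_h-\sum_{k=1}^{n-1}c_k\theta_{h-k}\qquad\text{with}\qquad 0<c_k<2\ell_k .$$

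For example, let the crisis measure follow an autonomous autoregression of any order, and let output be a finite distributed lag of it plus independent noise. If the true response is nonpositive and the controls are enough lags of $x$, the FE curve never lies below the true one, for any $n$ and $h$.

### 2.4 Sharp Thresholds in Long Panels

We now let $n\to\infty$ in the FE limit. The results involve the constant

$$\kappa=-\frac1\pi\int_{-\infty}^{\infty}\log\Big(1-\frac{\sin^2x}{x^2}\Big)\,dx\approx2.5513 .$$

**Assumption 3.** Assumption 2 holds at all horizons with a bounded sequence $(\psi_j)$ and baseline controls

$$z_t^0=\mu^z+M\xi_{t-1}+\sum_{j\ge1}Z_j\varepsilon_{t-j},\qquad \Delta\xi_t=\varepsilon_t,\qquad\sum_j\|Z_j\|<\infty .$$

None of these coefficients depends on $n$.

Let $\Pi$ be the orthogonal projection onto the row space of $M$. Stationary controls have $\Pi=0$. The lags of a driftless I(1) VAR have the stated form by the Granger representation (Johansen, 1991). Unit-specific drifts in $z^0$ are excluded here, although Theorems 1 and 2 allow them. The additional controls remain unrestricted and may depend on $n$.

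**Theorem 3.** *Let Assumption 3 hold. Let $n\to\infty$ with $h/n\to0$ and $(h+1)^{-1}\sum_{k=0}^hr_k\to\bar r$. Put $\Omega=(\kappa-1)I-\frac32\Pi$. Then*

$$\frac n{h+1}(\beta_h^\infty-\theta_h)\to-\kappa\bar r_1,\qquad \frac n{h+1}\big(\beta(z^0)-\theta_h\big)\to-\bar r_1-\tfrac32(\Pi\bar r)_1 .$$

*The range of $\frac n{h+1}(\beta(z)-\theta_h)$ over all predetermined $z$ containing $z^0$ has endpoints converging to*

$$-\kappa\bar r_1+\tfrac12(\Omega\bar r)_1\ \pm\ \tfrac12\sqrt{\Omega_{11}\,\bar r'\Omega\bar r}\,. \tag{6}$$

For $\bar r\ne0$, let $\tau=\bar r_1^2/\|\bar r\|^2$ be the share of the crisis shock in the squared cumulative response. If $h\to\infty$ and $\psi_j\to\psi_\infty$, then $\bar r=\psi_\infty$ and $\tau$ is the share of the crisis shock in the variance of permanent shocks to output. If, in addition, $y_{t-1}$ belongs to $z^0$, then $\psi_\infty'$ is a row of $M$, so that $\Pi\bar r=\bar r$.

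**Corollary 2.** *Say that understatement is guaranteed if every point of the interval (6) has strictly the opposite sign to $\bar r_1$.*

*(a) If $\Pi=0$, it is guaranteed if and only if*

$$\tau>\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\approx0.191 .$$

*(b) If $\Pi\bar r=\bar r$, it is guaranteed if*

$$\tau>\frac{(2\kappa-5)(\kappa-1)}{2\kappa^2+13\kappa+5}\approx0.0031 .$$

*This condition is also necessary when $\Pi$ has rank one.*

**Remark 3.** In a stationary VAR with fixed $h$, the leading bias is $-n^{-1}\sum_{j<h}\theta_j$ when the lag length is fixed, and $\kappa$ times as large in the long-lag limit. Lags whose true coefficients are zero can thus multiply the bias by about 2.55.

**Remark 4.** Overstatement does occur in ordinary VARs. Let

$$x_t=\phi x_{t-1}+u_t+v_{t-1},\qquad y_t=-x_t+mv_t,\qquad z_t^0=(x_{t-1},y_{t-1})'.$$

At $\phi=1$ we have $\theta_h=-1$ and $\sum_kr_k=(-h,m-h)'$, and $\Pi$ projects onto $(1,1)'$. For fixed $h$, Theorem 3 gives $n(\beta(z^0)-\theta_h)\to\frac52h-\frac34m$. Hence FE exaggerates the loss when $m>10h/3$ and $n$ is large. The increments are mean-square continuous as $\phi\uparrow1$, so for each such $n$ the same happens in a stationary VAR(1).

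## 3 Apparent Recoveries from Financial Crises

Studies of crises often report ten-year responses from a few decades of annual data. We therefore let the horizon be a fixed fraction of the sample.

### 3.1 Permanent Losses

**Theorem 4.** *Let Assumption 3 hold with $\psi_j\to\psi_\infty$, whose first entry is $\theta_\infty$. If $n\to\infty$ and $h/n\to\lambda\in(0,\infty)$, then*

$$\beta(z^0)\to\frac{1+(1-\lambda)_+^2}{2}\,\theta_\infty-\frac{1-(1-\lambda)_+^3}{2}\,(\Pi\psi_\infty)_1 .$$

In the two leading specifications this limit equals $G(\lambda)\theta_\infty$ for a universal function $G$. If $y_{t-1}$ is a control, then $\Pi\psi_\infty=\psi_\infty$ and

$$G_{\rm level}(\lambda)=(1-\lambda)_+^2\,(1-\lambda/2).$$

If the outcome is cumulative growth and all controls are stationary, then $\Pi=0$ and

$$G_{\rm growth}(\lambda)=\tfrac12\big[1+(1-\lambda)_+^2\big].$$

These are the forms of the regressions that MSS use for financial distress and for currency crises, respectively.

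### 3.2 Implications for the Split-Panel Jackknife

The SPJ of Dhaene and Jochmans (2015), recommended by MSS, subtracts the average of two half-panel FE estimates from twice the full-panel estimate. Theorem 4 applies to each half with $2\lambda$ in place of $\lambda$. SPJ therefore reports the fraction $2G(\lambda)-G(2\lambda)$ of a permanent loss. For $\lambda\le1/2$ this is $1-4\lambda^2+3\lambda^3$ with level controls and $1-\lambda^2$ with growth controls.

**Table 1: Limiting fraction of a permanent loss that is reported**

| $\lambda=h/n$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| Level controls, FE | 0.770 | 0.576 | 0.417 | 0.288 | 0.188 | 0 |
| Level controls, SPJ | 0.963 | 0.864 | 0.721 | 0.552 | 0.375 | 0 |
| Growth controls, FE | 0.905 | 0.820 | 0.745 | 0.680 | 0.625 | 0.5 |
| Growth controls, SPJ | 0.990 | 0.960 | 0.910 | 0.840 | 0.750 | 0.5 |

SPJ works well for small $\lambda$, in agreement with the fixed-horizon theory of MSS. At longer horizons, even the corrected curve displays a recovery that is absent from the true IRF.

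**Remark 5.** With growth controls, the limiting ratio of SPJ to FE never exceeds $\sqrt5-1\approx1.24$. For $\lambda\le1/2$ the ratio is $(1-\lambda^2)/(1-\lambda+\lambda^2/2)$, which peaks at $\lambda=(3-\sqrt5)/2$. For larger $\lambda$ it is at most $6/5$. MSS report a ratio of 1.75 for currency crises, which this benchmark cannot produce. Sampling error, the short and unbalanced panel, or a change in the response between the two halves may contribute. We have not reexamined their data.

## 4 Conclusion

With long lags, the Nickell bias subtracts from the IRF a randomly delayed copy of itself, and the law of the delay is known. With finitely many controls and correct specification, the FE limit lies in the sharp interval (4). Understatement of crisis losses is therefore far more general than the AR(1) prototype, and Theorem 2 identifies when it can fail.

Our results concern probability limits and do not supply standard errors. Theorems 2–4 also leave open the cases of contemporaneous controls and of misspecified short lag lengths.

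## A Technical Appendix

### A.1 Proof of Proposition 1

Write

$$\varphi(\omega)=\mathbb Ee^{i\omega X}=\frac{\sin^2(n\omega/2)}{n^2\sin^2(\omega/2)},\qquad \ell(\zeta)=\sum_k\ell_k\zeta^k .$$

We use the Wiener–Hopf factorization (Feller, 1971, Section XVIII.3). For a nondegenerate mean-zero random walk, the strict ascending and descending ladder heights $D^+$ and $D^-$ are almost surely defined, and

$$1-\varphi(\omega)=(1-p_0)\,(1-\mathbb Ee^{i\omega D^+})\,(1-\mathbb Ee^{i\omega D^-}).$$

Here $p_0<1$ is the probability that the first nonnegative value after time zero equals zero. Our walk is symmetric, so with $\sigma_n^2=1-p_0$,

$$1-\varphi(\omega)=\sigma_n^2\,|1-\ell(e^{i\omega})|^2 . \tag{A1}$$

Put $A_k=\sum_{j\ge1}\ell_j\ell_{j+k}$. Comparing Fourier coefficients gives

$$1-1/n=\sigma_n^2(1+A_0),\qquad f_k=\sigma_n^2(\ell_k-A_k)\quad(k\ge1). \tag{A2}$$

Let

$$\bar\ell(\zeta)=\frac{1-\ell(\zeta)}{1-\zeta}=\sum_{j\ge0}\mathbb P(D>j)\,\zeta^j,$$

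so that $w_t^\circ=\bar\ell(\mathbb L)\Delta w_t$, where $\mathbb L$ is the lag operator. Since $\ell_1\ge f_1>0$, the only solution of $\ell(\zeta)=1$ in the closed unit disk is $\zeta=1$. Moreover, $\bar\ell(1)=\mathbb ED>0$. Hence $\bar\ell$ has no zero in that disk, and $1/\bar\ell$ has an absolutely summable power series.

*Part (a).* By polarization it suffices to treat scalar $w_t$. Let $F$ be the spectral measure of $\Delta w_t$. We have $n^{-1}\sum_t\tilde w_t^2=(2n^2)^{-1}\sum_{s,t}(w_t-w_s)^2$, whose expectation is

$$\frac12\sum_kf_k\int\frac{|1-e^{ik\omega}|^2}{|1-e^{i\omega}|^2}\,dF=\int\frac{1-\varphi(\omega)}{|1-e^{i\omega}|^2}\,dF=\sigma_n^2\int|\bar\ell(e^{i\omega})|^2\,dF=\sigma_n^2\,\mathbb E(w_t^\circ)^2 .$$

The integrands are defined at $\omega=0$ by continuity.

*Part (b).* Let $\rho_j$ be the probability that the renewal process started at zero with steps distributed as $D$ visits $j$. Put $V(m)=\sum_{0\le j<m}\rho_j$ and $W(m)=\sum_{j=1}^mV(j)$.

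By (A2), $\ell_k=f_k/\sigma_n^2+\sum_j\ell_j\ell_{k+j}$. Iterating this relation terminates because $\ell_k=0$ for $k\ge n$, and it gives

$$n^2\sigma_n^2\,\ell_k=\sum_{j\ge0}\rho_j(n-k-j)_+=W(n-k),\qquad1\le k\le n-1 .$$

Since $V$ is nondecreasing, so is $W(m)/m$.

Restarting the renewal process at its first point not below $j$ shows that $V(m)\le V(j)+V(m-j)$. Summing over $j=0,\dots,m$ gives $(m+1)V(m)\le2W(m)$. Therefore $W(m-1)\ge\frac{m-1}{m+1}W(m)$, which says that $W(m)/[m(m+1)]$ is nonincreasing.

Finally,

$$\mathbb P(D>h)=\sum_{m=1}^{n-h-1}W(m)\Big/\sum_{m=1}^{n-1}W(m).$$

By the two monotonicity properties, replacing $W(m)$ by $m$ can only raise this ratio, and replacing it by $m(m+1)$ can only lower it. These replacements give the stated bounds. ∎

We record two consequences:

$$\ell_k/(n-k)\ \text{ is nonincreasing on }1\le k\le n-1,\qquad A_0\le\ell_1\le\frac3{n+1}. \tag{A3}$$

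The last inequality is the lower bound in part (b) at $h=1$.

### A.2 Proofs of Theorem 1 and Corollary 1

Let $\mathcal H$ be the closed linear span of $\{\Delta w_s:s<t\}$. Both $\bar\ell$ and $1/\bar\ell$ are summable one-sided filters, so $\mathcal H$ is also the closed span of $\{w_s^\circ:s<t\}$.

Since $\bar\ell(0)=1$, we have $x_t^\circ-u_t\in\mathcal H$, while $u_t\perp\mathcal H$. The residual from projecting $x_t^\circ$ on $w_{t-1}^\circ,\dots,w_{t-p}^\circ$ thus converges in mean square to $u_t$. By Proposition 1(a) and the Frisch–Waugh theorem, the FE limit converges to

$$\langle u_t,y_{t+h}^\circ\rangle=\sum_k\ell_k\langle u_t,\,y_{t+h}-y_{t+h-k}\rangle=\theta_h-\sum_k\ell_k\theta_{h-k}.$$

Subtracting $y_{t-1}$ from the outcome changes nothing, because $y_{t-1}$ is a control.

Corollary 1(a) is immediate from (2), and (b) follows by induction on the horizon. For (c), let $H\to\infty$ in

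$$\sum_{h=0}^H\beta_h^\infty=\sum_{j\ge0}\mathbb P(D>j)\,\theta_{H-j}. \qquad ∎$$

### A.3 Proof of Theorem 2

Let $P$ be the projection onto the span of $z_t^\circ$, and put $g=a-Pa$. The variables $z_t^\circ$, $a$, $\nu$ and $g$ are all orthogonal to $\varepsilon_s$ for $s\ge t$. Since $u_t^\circ=u_t-a$, the residual of $x_t^\circ$ on $z_t^\circ$ is $u_t-g$.

The filtered regression error is

$$\sum_{k=0}^hr_k'\Big(\varepsilon_{t+k}-\sum_{j=1}^k\ell_j\varepsilon_{t+k-j}\Big)-\nu .$$

Its inner product with $u_t$ is $b^\infty:=\beta_h^\infty-\theta_h$, and its inner product with $-g$ is $\langle g,\nu\rangle$. The bias $b(z)=\beta(z)-\theta_h$ is therefore

$$b(z)=\frac{b^\infty+\langle g,\nu\rangle}{1+\|g\|^2}. \tag{A4}$$

Without controls $g=a$, and (A2) gives

$$b^\infty+\langle a,\nu\rangle=-\sum_{k\ge1}(\ell_k-A_k)\theta_{h-k}=-\sigma_n^{-2}\sum_{k\ge1}f_k\theta_{h-k}. \tag{A5}$$

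Dividing by $1+A_0$ proves (5).

*Necessity.* Let $z$ contain $z^0$. Then $g=a_*-Pa_*$ and $g\perp(z_t^0)^\circ$. Consequently $\langle g,\nu\rangle=\langle g,\nu_*\rangle$ and $\|g\|^2=\langle g,a_*\rangle$. The second identity says that $g$ lies on the sphere

$$\|g-a_*/2\|=\|a_*\|/2 .$$

With $b=b(z)$, equation (A4) becomes

$$b-b^\infty=\langle g,\ \nu_*-ba_*\rangle. \tag{A6}$$

The Cauchy–Schwarz inequality applied to $g-a_*/2$ yields

$$\big|2(b-b^\infty)-\langle a_*,\nu_*-ba_*\rangle\big|\le\|a_*\|\,\|\nu_*-ba_*\|. \tag{A7}$$

The pairs $(a_*,\nu_*-ba_*)$ and $(a_*,\nu_*)$ have the same Gram determinant. Squaring thus shows that (A7) is equivalent to

$$4(b-b^\infty)\Big[(1+\|a_*\|^2)\,b-b^\infty-\langle a_*,\nu_*\rangle\Big]\le\|a_*\|^2\|\nu_*\|^2-\langle a_*,\nu_*\rangle^2 .$$

By (A4) with $z=z^0$, the bracket equals $(1+\|a_*\|^2)(b-b(z^0))$. This is (4).

*Attainment.* If $a_*=0$, the only solution of (4) is $\beta(z^0)=\beta_h^\infty$. Otherwise, take any $b$ satisfying (A7), and let $d_t$ be unit white noise independent of all other variables.

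The span of $(a_*,\nu_*,d_t)$ has dimension at least two, so the sphere above is connected within it. On that sphere, the right side of (A6) takes every value between the two numbers

$$\tfrac12\langle a_*,\nu_*-ba_*\rangle\pm\tfrac12\|a_*\|\,\|\nu_*-ba_*\| .$$

By (A7), some $g$ on the sphere solves (A6).

Regard $a_*$ and $g$ as processes by shifting $t$ with their coefficients held fixed. Define a scalar control by

$$\Delta z_t^+=\bar\ell(\mathbb L)^{-1}(a_{*t}-g_t).$$

Then $z=(z^0,z^+)$ is predetermined and $(z_t^+)^\circ=a_*-g$. The variable $g$ is orthogonal to $(z_t^0)^\circ$ and, by the sphere equation, to $a_*-g$. Also $a-g$ lies in the span of $z_t^\circ$. Hence $g=a-Pa$, and (A6) gives $b(z)=b$.

The last assertion of the theorem states that $\theta_h$ lies outside the interval (4). ∎

### A.4 Proof of Proposition 2

Let $a_k$ be the first coordinate of $\mathbf a_k$. Under either hypothesis, $\langle g,\nu\rangle=\sum_{k\ge1}\theta_{h-k}\langle g,a_k\rangle$. Equation (A4) then gives the representation with

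$$c_k=\frac{\ell_k-\langle g,a_k\rangle}{1+\|g\|^2}.$$

Put $m=n-k$. By (A3),

$$\|g\|^2\le A_0\le\frac3{n+1},\qquad\|a_k\|^2=\sum_{j>k}\ell_j^2\le\ell_k^2\sum_{j=1}^{m-1}\frac{j^2}{m^2}\le\frac{m\,\ell_k^2}{3}.$$

Thus $|\langle g,a_k\rangle|\le\ell_k\sqrt{(n-k)/(n+1)}<\ell_k$, and so $0<c_k<2\ell_k$. ∎

### A.5 Proofs of Theorem 3, Corollary 2 and Theorem 4

We need two lemmas.

**Lemma 1.** *As $n\to\infty$, we have $n(1-\sigma_n^2)\to\kappa$ and $nA_0\to\kappa-1$. If $h/n\to0$, then $n\|a_k-a\|^2\to0$ and $n\ell_k\to\kappa$ uniformly over $1\le k\le h$.*

*Proof.* The polynomial $1-\ell(\zeta)$ equals one at the origin and has no zero in the open unit disk. Jensen's formula and (A1) give

$$-n\log\sigma_n^2=-\frac1\pi\int_{-n\pi/2}^{n\pi/2}\log\big(1-\varphi(2x/n)\big)\,dx .$$

Pointwise, $\varphi(2x/n)\to\sin^2x/x^2$. For $2\le|x|\le n\pi/2$ we have $\varphi(2x/n)\le\pi^2/(4x^2)\le\pi^2/16$. For $|x|\le2$ we have

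$$1-\varphi(2x/n)=\mathbb E[1-\cos(2xX/n)]\ge cx^2$$

with an absolute constant $c>0$, because $|2xX/n|\le4$ and $\mathbb EX^2=(n^2-1)/6$. Dominated convergence gives $-n\log\sigma_n^2\to\kappa$. The first two claims follow from this and (A2).

Since $\ell_k$ is nonincreasing,

$$\|a_k-a\|^2=\sum_j(\ell_j-\ell_{j+k})^2\le\ell_1\sum_j(\ell_j-\ell_{j+k})\le k\ell_1^2\le 9k/n^2 .$$

Finally, $n\ell_k=nf_k/\sigma_n^2+n\langle a,a_k\rangle\to1+(\kappa-1)$, uniformly over $1\le k\le h$. ∎

**Lemma 2.** *Let Assumption 3 hold, and let $P_0$ project onto the span of $(z_t^0)^\circ$. Uniformly over $j,k\ge0$,*

$$n\,\mathbb E[(P_0\mathbf a_j)(P_0\mathbf a_k)']=\tfrac32(1-j/n)_+^2(1-k/n)_+^2\,\Pi+O(n^{-1/2}).$$

*Proof.* Apply a fixed nonsingular transformation to the controls and remove constants and redundant coordinates. We may then take the controls to be $(R\xi_{t-1}+\chi_{1t},\ \chi_{2t})$, where $RR'=I$ and $R'R=\Pi$. Each $\chi$ is a moving average with summable coefficients, and $\chi_{2t}$ has nonsingular variance. Either block may be absent.

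We have $\xi_{t-1}^\circ=\sum_{j\ge1}\mathbb P(D\ge j)\varepsilon_{t-j}$. By Proposition 1(a),

$$\mathbb E[\xi_{t-1}^\circ\xi_{t-1}^{\circ\prime}]=\frac{\mathbb E|X|}{2\sigma_n^2}\,I=\frac{n^2-1}{6n\sigma_n^2}\,I .$$

Summing the second identity in (A2) over all indices above $k$ gives $\sum_j\ell_{j+k}\mathbb P(D\ge j)=\mathbb P(X>k)/\sigma_n^2$. Therefore, uniformly in $k$,

$$\mathbb E[\mathbf a_k\xi_{t-1}^{\circ\prime}]=\tfrac12(1-k/n)_+^2\,I+O(1/n).$$

For either $\chi$, the triangle inequality gives $\|\chi_t^\circ-\chi_t\|=O(A_0^{1/2})=O(n^{-1/2})$. The absolute sum of the moving-average coefficients of $\chi_t^\circ$ is at most twice that of $\chi_t$. Hence

$$\mathbb E[\xi_{t-1}^\circ\chi_t^{\circ\prime}]=O(1),\qquad\mathbb E[\mathbf a_k\chi_t^{\circ\prime}]=O(\ell_1)=O(1/n).$$

Now divide the first block of controls by $\sqrt n$. The Gram matrix of the filtered controls is

$$\operatorname{diag}\big(I/6,\ \operatorname{var}\chi_{2t}\big)+O(n^{-1/2}).$$

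Their cross moment with $\sqrt n\,\mathbf a_k$ is

$$\big(\tfrac12(1-k/n)_+^2R',\ 0\big)+O(n^{-1/2}).$$

The projection formula gives the claim. ∎

*Proof of Theorem 3.* By Lemma 1 and the boundedness of $(\psi_j)$,

$$\frac{n}{h+1}\,b^\infty\to-\kappa\bar r_1,\qquad\sqrt n\,\Big\|\frac{\nu}{h+1}-\bar r'\mathbf a_0\Big\|\to0 .$$

By Lemmas 1 and 2, the second-moment matrix of $\sqrt n(\mathbf a_0-P_0\mathbf a_0)$ converges to $\Omega$. It follows that

$$n\|a_*\|^2\to\Omega_{11},\qquad\frac{n\langle a_*,\nu_*\rangle}{h+1}\to(\Omega\bar r)_1,\qquad\frac{n\|\nu_*\|^2}{(h+1)^2}\to\bar r'\Omega\bar r .$$

Equation (A4) now gives

$$\frac n{h+1}\,b(z^0)\to-\kappa\bar r_1+(\Omega\bar r)_1=-\bar r_1-\tfrac32(\Pi\bar r)_1 .$$

By Theorem 2, the range of the bias has center $\frac12(b^\infty+b(z^0))$ and squared radius $\frac14(b(z^0)-b^\infty)^2+\Gamma$. Substituting the limits above yields (6). ∎

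*Proof of Corollary 2.* If $\Pi=0$, the interval (6) has center $-\frac12(\kappa+1)\bar r_1$ and radius $\frac12(\kappa-1)\|\bar r\|$. This proves (a).

If $\Pi\bar r=\bar r$, then $\Omega\bar r=(\kappa-\frac52)\bar r$, and $\kappa\ge\frac52$ because $\Omega$ is positive semidefinite. The center is $-\frac12(\kappa+\frac52)\bar r_1$, and the squared radius is

$$\tfrac14\big(\kappa-\tfrac52\big)\big(\kappa-1-\tfrac32\Pi_{11}\big)\|\bar r\|^2 .$$

We have $\Pi_{11}\ge\tau$, with equality when $\Pi$ has rank one. The interval therefore excludes zero if

$$\big(\kappa+\tfrac52\big)^2\tau>\big(\kappa-\tfrac52\big)\big(\kappa-1-\tfrac32\tau\big),$$

and in the rank-one case only then. Solving for $\tau$ proves (b). ∎

*Proof of Theorem 4.* By (A4) and (A5),

$$(1+\|a_*\|^2)\,b(z^0)=-\sigma_n^{-2}\sum_{k=1}^hf_k\theta_{h-k}-\langle P_0a,P_0\nu\rangle .$$

Here $\|a_*\|\to0$ and $\sigma_n^2\to1$. Lemma 2 gives

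$$\langle P_0a,P_0\nu\rangle=\frac3{2n}\sum_{k=0}^h(1-k/n)_+^2(\Pi r_k)_1+O(n^{-1/2}).$$

The weights in both sums are $O(1/n)$, and $\sum_{k=0}^h\|r_k-\psi_\infty\|=o(n)$. We may thus replace $r_k$ by $\psi_\infty$ and $\theta_{h-k}$ by $\theta_\infty$. The resulting Riemann sums give

$$b(z^0)\to-\theta_\infty\int_0^\lambda(1-x)_+\,dx-\tfrac32(\Pi\psi_\infty)_1\int_0^\lambda(1-x)_+^2\,dx .$$

Evaluating the integrals and adding $\theta_h\to\theta_\infty$ completes the proof. ∎
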